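# The Degree Needed to Merge Razumikhin-type Lyapunov and Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of a Razumikhin-type Lyapunov or barrier function is bounded by $-\gamma$ times its current value plus $\eta$ times its largest past value. This paper determines which formulas merge $N\ge2$ nonnegative functions of this kind, sharing a controller, into one Razumikhin function for every time-delay system. The sum of two always retains a bound of the same form exactly when $\gamma>2\eta$, and an additive construction from the literature fails. Let $\varepsilon=\ln(\gamma/\eta)$. For fixed $N$ and $\varepsilon\to0$, the least degree of a polynomial formula has order $1/(\varepsilon\ln(1/\varepsilon))$, and for $N=2$ we find it asymptotically within a factor of two. If $\varepsilon\le1$, $N\to\infty$ and $\ln\ln(3/\varepsilon)=o(\ln N)$, it is $(1+o(1))(\ln N)/\varepsilon$. The same bounds hold for the least degree of any polynomial Razumikhin function of $N$ decoupled scalar linear equations with distinct delays.

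## I. Introduction

A controller that must stabilize a system and respect constraints is often designed from one function, obtained by merging a control Lyapunov function with control barrier functions. For delay-free systems, the available formulas include weighted sums [3], gradient-type compositions [4], smooth patching [5] and the constructions of [6]. The known obstacles are conflicts between the required inputs [4] and the topology of the safe set [7]. If several functions decrease under a common controller, then every increasing function of them decreases too.

For time-delay systems, Ren [1] introduced Razumikhin-type control Lyapunov and barrier functions $V$ and $B$, derived closed-form controllers from them, and proposed the merged function $V+\psi B$. A later design combines such functions through a sliding surface [2]. Delays create a further obstacle, because different functions can attain their past maxima at different times. The pointwise maximum of the functions is unaffected by this, but it lacks the gradient that the closed-form controllers need. To our knowledge, neither a necessary condition on a differentiable formula nor a lower bound on its complexity was known.

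In this paper, we determine how far merging can be taken. First, we characterize the formulas that preserve the Razumikhin condition. No continuously differentiable formula does so for all margins $\varepsilon$. Second, for two functions we show that the least polynomial degree lies between
$$\frac{\pi^2/4-o(1)}{\varepsilon\ln(1/\varepsilon)}\qquad\text{and}\qquad\frac{\pi^2/2+o(1)}{\varepsilon\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$
The natural repair $V_1^d+V_2^d$ needs $d>(\ln2)/\varepsilon$, so it misses the optimal order. Finally, we show that power sums become asymptotically optimal when the number of functions is large.

Lyapunov functions of unbounded degree are known to be necessary for switched linear systems [8]. Our quantitative bounds draw on approximation theory. The density of sums of homogeneous polynomials on symmetric convex curves is due to [9], [10], and our logarithm has the same origin as the logarithmic approximation rate for the weight $e^{-|t|}$ [11], [12]. We also use Bohman's kernel [13], the classical $L^1$ bound for approximating the sign function [14], and the argument of Nisan and Szegedy for the OR function [15]. The new steps are the reduction of merging to a polynomial extremal problem, and two-sided bounds for that problem under its gradient constraints.

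Section II gives the definitions and Section III the results. Section IV gives a counterexample to [1, Theorem 4], and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

Write $\mathbb R_+=[0,\infty)$ and $t_+=\max\{t,0\}$. The unit vectors are $e_i$, their sum is $\mathbf 1$, and $|\cdot|_\infty$ is the maximum norm. Vector inequalities are componentwise. A *form* is a homogeneous polynomial. A *history* is a continuous map $\phi:[-\Delta,0]\to\mathbb R^n$.

### A. Time-Delay Systems and Certificates

Consider a closed-loop system $\dot x(t)=f(x_t)$, where $x_t(\theta)=x(t+\theta)$. For $V\in C^1(\mathbb R^n)$, put
$$\dot V(\phi)=\nabla V(\phi(0))\cdot f(\phi),\qquad \|V(\phi)\|=\sup_{\theta\in[-\Delta,0]}V(\phi(\theta)).$$

**Definition 1.** Let $\gamma>\eta>0$. A nonnegative $V\in C^1(\mathbb R^n)$ is a *$(\gamma,\eta)$-certificate* if, for every history,
$$\dot V(\phi)\le-\gamma V(\phi(0))+\eta\|V(\phi)\|.\tag{1}$$
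We write $q=\eta/\gamma$ and call $\varepsilon=\ln(1/q)$ the *margin*.

This is the non-strict, unweighted form of the inequality in [1, Definitions 3 and 5], with the controller inserted. If $V$ is a certificate and $b>0$, then $V-b$ satisfies the barrier inequality for the unsafe set $\{V>b\}$. Conversely, if a real-valued $B$ satisfies (1), then $B_+^2$ is a $(2\gamma-\eta,\eta)$-certificate. Adding the same positive number to $\gamma$ and $\eta$ preserves (1), so finitely many certificates can always be given common rates.

Every certificate $W$ satisfies the non-strict Razumikhin condition
$$W(\phi(0))=\|W(\phi)\|\quad\Longrightarrow\quad\dot W(\phi)\le0.\tag{2}$$
Condition (2) is necessary if solutions with initial history in a sublevel set of $W$ are always to remain in that set.

### B. Merging Rules

**Definition 2.** Let $N\ge2$. A *rule* is a positive definite, proper, $C^1$ function $F:\mathbb R_+^N\to\mathbb R_+$. Consider $W=F(V_1,\dots,V_N)$ for all systems and all $(\gamma,\eta)$-certificates $V_1,\dots,V_N$. The rule is

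1. *sound* if $W$ always satisfies (2);
2. *valid* if there are $\gamma'>\eta'>0$ such that $W$ is always a $(\gamma',\eta')$-certificate.

Both properties depend on the rates only through $q$, and valid rules are sound. Our constructions are valid, while our lower bounds assume only soundness. The sufficiency proofs treat one history at a time. Thus any input that satisfies the $N$ inequalities at a history also satisfies the merged inequality there.

## III. Main Results

We first characterize sound rules. We then find the least polynomial degree for a fixed number of certificates, and finally for a large number.

### A. Characterization of Merging Rules

For a rule $F$ and $\ell\ge0$, define the vector $c(\ell)$ by
$$c_i(\ell)=\max\{t\ge0:F(te_i)\le\ell\}.$$

**Theorem 1.** A rule $F$ is sound if and only if, for all $v\in\mathbb R_+^N$,
$$\nabla F(v)\ge0,\qquad\nabla F(v)\cdot\big(q\,c(F(v))-v\big)\le0.\tag{3}$$
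Condition (3) remains necessary if $F$ is tested only on linear systems with positive definite, proper certificates. Every sound rule satisfies
$$F(qv)\le\max_iF(v_ie_i)\le F(v).\tag{4}$$
No rule is sound for all $q\in(0,1)$.

The proof is in Appendix B. By (4), each sublevel set of a sound rule contains its own bounding box shrunk by the factor $q$. For additive rules, this gives an exact threshold.

**Corollary 1.** Let $\psi_i>0$ and $p_i\ge1$, and put $\rho=\sum_iq^{p_i}$. The rule $\sum_i\psi_iv_i^{p_i}$ is sound if and only if $\rho\le1$. It is valid if and only if $\rho<1$, and then $(\gamma',\eta')=(\gamma,\rho\gamma)$ works.

In particular, $V_1+\psi V_2$ is valid exactly when $\gamma>2\eta$, whatever the weight $\psi>0$. The power sum $\sum_iV_i^d$ is valid exactly when $d>(\ln N)/\varepsilon$.

### B. A Fixed Number of Certificates

Let $d_{\rm rule}(N,\varepsilon)$ be the least degree of a valid polynomial rule. One might hope to avoid its cost by designing $W$ for the system at hand. Consider therefore the decoupled equations
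$$\dot x_i(t)=-x_i(t)+e^{-\varepsilon}x_i(t-\tau_i),\qquad i=1,\dots,N,\tag{5}$$
with distinct constant delays $\tau_i\in(0,\Delta]$. Each $x_i^2$ is a certificate. Let $d_{\rm sys}(N,\varepsilon)$ be the least degree of a positive definite polynomial certificate for (5), with any rates.

**Theorem 2.** Fix $N\ge2$, and let $d_*$ be either $d_{\rm rule}$ or $d_{\rm sys}$. As $\varepsilon\to0$,
$$\frac{\pi^2}{4}-o(1)\ \le\ d_*(N,\varepsilon)\,\varepsilon\ln\frac1\varepsilon\ \le\ \frac{\pi^2}{2}(N-1)^2+o(1).\tag{6}$$
The lower bound also holds for the degree of

1. every sound polynomial rule;
2. every polynomial that is positive definite near the origin and satisfies (2) for system (5) on histories near the origin.

The proof is in Appendices C and D. The logarithmic gain over power sums requires cancellation. Indeed, if a sound rule of degree $d$ has nonnegative coefficients, then (4) gives $\ell\ge F(qc(\ell))\ge Nq^d\ell$, so $d\ge(\ln N)/\varepsilon$.

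### C. A Large Number of Certificates

The next theorem shows that the gain disappears as constraints are added.

**Theorem 3.** There is an absolute constant $C$ with the following property. If $0<\varepsilon\le1$ and a polynomial as in item 1 or item 2 of Theorem 2 has degree $d$, then
$$N\le C\,e^{\varepsilon d}\big(1+\varepsilon d\ln(2d)\big)^2.\tag{7}$$
Consequently, for $N\ge3$, $0<\varepsilon\le1$ and either choice of $d_*$,
$$\ln N-O\big(\ln\ln N+\ln\ln(3/\varepsilon)\big)\le\varepsilon\,d_*(N,\varepsilon)\le\ln N+2,\tag{8}$$
where the implied constant is absolute.

The proof is in Appendix E. By (8), power sums are asymptotically optimal, including the leading constant, when $N\to\infty$ and $\ln\ln(3/\varepsilon)=o(\ln N)$. By (7), the best constant in the upper bound of (6) grows at least like $\sqrt N$.

## IV. Numerical Example

We show that [1, Theorem 4] fails as stated. Take the input matrix $g\equiv0$, so that there is no conflict between inputs, and consider
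$$\dot x_1(t)=-x_1(t)+\tfrac34x_1(t-1),\qquad\dot x_2(t)=-x_2(t)+\tfrac34x_2(t-2).$$
Let
$$V=x_1^2+x_2^4,\qquad U=x_1^4+x_2^2,\qquad B=U-\tfrac5{16},$$
with unsafe set $\mathbb D=\{B>0\}$. Put $x=\phi(0)$ and $y=(\phi_1(-1),\phi_2(-2))$. By convexity,
$$\dot V(\phi)\le V(\tfrac34y)-V(x)\le-V(x)+\tfrac{225}{256}\|V(\phi)\|,$$
and the same holds for $U$. Hence $V$ and $B$ satisfy the strict inequalities of [1] with $\gamma=1$, $\eta=0.9$ and $\mu=0$.

The other hypotheses of that theorem hold with
$$\mathbb X=\{x_1^2+x_2^2>\tfrac1{16}\},\qquad\varphi\equiv\tfrac{63}{256},\qquad\alpha_2(t)=t^2+t^4,\qquad\psi=1,$$
because $\alpha_2(1/4)=17/256$. The proposed merged function is
$$W=V+B=\alpha_2(|x_1|)+\alpha_2(|x_2|)-\tfrac5{16}.$$

Since $2\alpha_2(3/8)=657/2048>5/16$, there is $a\in(0,3/8)$ with $W(a,a)=0$. Choose a history with
$$\phi(-2)=(0,\tfrac12),\qquad\phi(-1)=(\tfrac12,0),\qquad\phi(0)=(a,a),$$
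which travels between these points along segments to and from the origin. It stays in $\{W\le0\}$, and yet
$$\dot W(\phi)=2\alpha_2'(a)\big(\tfrac38-a\big)>0.$$
Thus the solution leaves $\{W\le0\}$, and [1, Definition 6(ii)] fails for every choice of rates. The proof in [1] needs $\|V\|+\psi\|B\|\le\|V+\psi B\|$, which is false in general.

Corollary 1 gives a repair. Since $2(225/256)^6<1$, the function $V^6+U^6$ is a certificate. Its sublevel set at height $(5/16)^6$ avoids $\mathbb D$.

## V. Conclusion

A common controller does not suffice to merge Razumikhin-type functions by addition. We characterized the sound rules and found the sharp order of the polynomial degree, both for fixed $N$ and for large $N$.

The degree bounds concern functions that satisfy the Razumikhin condition at all small levels, as a stability proof requires. They do not cover functions that certify only one invariant set, nor Krasovskii functionals. The exact constant in (6) remains open, as does its growth in $N$ between $\sqrt N$ and $N^2$.

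## Appendix

### A. Technical Lemmas

Put $\Lambda_d=\frac2\pi(2+\ln(3d))$.

**Lemma 1.** Let $r>0$, and let $p$ be a real polynomial of degree at most $d$ with $|p(t)|\le(r+|t|)e^{|t|}$ on $\mathbb R$. Then, for $z\in\mathbb C$,
$$|p(z)|\le3(r+|z|)\exp\big(|\operatorname{Re}z|+\Lambda_d|\operatorname{Im}z|\big).$$

*Proof.* Define $\omega(t)=|t|$ for $|t|\le3d$, and $\omega(t)=3d(1+\ln(|t|/(3d)))$ otherwise. This function is 1-Lipschitz. Chebyshev's growth bound from $[-d,d]$ gives, for $|t|\ge3d$,
$$|p(t)|\le(r+d)e^d(2|t|/d)^d\le(r+|t|)e^{\omega(t)},$$
because $1+\ln6<3$. Hence $|p(t)/(t+\mathrm ir)|\le\sqrt2\,e^{\omega(t)}$ on all of $\mathbb R$.

Let $z=x+\mathrm iy$ with $y>0$. The Poisson inequality, with the integral split at $|t|=3d/y$, yields
$$\ln\frac{|p(z)|}{\sqrt2\,|z+\mathrm ir|}\le|x|+\frac1\pi\int\frac{\omega(yt)}{1+t^2}\,dt\le|x|+\frac{2y}\pi\Big(\ln\Big(1+\frac{3d}y\Big)+2\Big).$$
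Now use $\ln(1+3d/y)\le\ln(3d)+1/y$ and $\sqrt2e^{2/\pi}<3$. The lower half-plane follows by conjugation. ∎

**Lemma 2.** Let $m\ge2$ be an integer and $y\in\mathbb R$. On $\{u,w\ge0:\max\{u,w\}=1\}$, the uniform distance from $u^{m(1/2+\mathrm iy)}w^{m(1/2-\mathrm iy)}$ to the complex forms of degree $m$ is at most $\exp(-\frac m2e^{-\pi|y|})$.

*Proof.* Let $\nu$ be a complex measure of total variation at most one that annihilates these forms. The function
$$H(a)=\int u^{ma}w^{m(1-a)}\,d\nu$$
is analytic and bounded by one on $0<\operatorname{Re}a<1$. It vanishes at $a_j=j/m$ for $0<j<m$. The Blaschke factors of the strip are $\sin(\frac\pi2(a-a_j))/\sin(\frac\pi2(a+a_j))$. Therefore
$$|H(\tfrac12+\mathrm iy)|\le\prod_j\left(\frac{\cosh\pi y-\sin\pi a_j}{\cosh\pi y+\sin\pi a_j}\right)^{1/2}\le\exp\left(-\frac{\sum_j\sin\pi a_j}{\cosh\pi y}\right).$$
The sum equals $\cot(\pi/(2m))\ge m/2$. The Hahn–Banach theorem completes the proof. ∎

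For points $y^1,\dots,y^N\in\mathbb R^N$, write $\hat y=(y^1_1,\dots,y^N_N)$. We use two properties of a function $W$:
$$\max_iW(y^i)\le W(x)\quad\Longrightarrow\quad\nabla W(x)\cdot(q\hat y-x)\le0,\tag{A.1}$$
$$W(q\hat y)\le\max_iW(y^i).\tag{A.2}$$

**Lemma 3.** A polynomial $W$ as in item 2 of Theorem 2 satisfies (A.1) and (A.2), with $q=e^{-\varepsilon}$, on a cube centered at the origin.

*Proof.* Constant histories give $\nabla W(x)\cdot x\ge0$, so $W$ is nondecreasing along rays. Suppose the premise of (A.1) holds. Join the values $\phi(-\tau_i)=y^i$ and $\phi(0)=x$ by segments to and from the origin. This history stays in $\{W\le W(x)\}$, so (2) gives (A.1).

By (A.1), the function $t\mapsto W(tq\hat y)$ on $[0,1)$ has nonpositive derivative whenever it exceeds $\max_iW(y^i)$. It starts at zero, and (A.2) follows. ∎

**Lemma 4.** Let $q=e^{-\varepsilon}$ with $0<\varepsilon\le1$. Let $W$ be a polynomial of degree at most $d$ that is positive definite and satisfies (A.2) near the origin. Put $r=\varepsilon d$. There are even integers $2\le d_i\le d$ and a polynomial $P\ge0$ of degree at most $d$ with the following properties.

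- **(a)** For $\lambda>0$, we have $P(\lambda^{1/d_1}x_1,\dots,\lambda^{1/d_N}x_N)=\lambda P(x)$ and $\max\{x_i:P(x)\le\lambda\}=\lambda^{1/d_i}$.
- **(b)** For $x\ge0$, we have $\max_ix_i^{d_i}\le P(x)\le e^r\max_ix_i^{d_i}$.
- **(c)** The polynomial $Q(s)=P(1+s_1/d_1,\dots,1+s_N/d_N)$ satisfies $Q(s)\ge1+\max_is_i$ on $\mathbb R^N$. For $w\in[-1,1]^N$ and $z\in\mathbb C$,
$$|Q(zw)-1|\le3e^r(r+|z|)\exp\big(|\operatorname{Re}z|+\Lambda_d|\operatorname{Im}z|\big).$$
- **(d)** If $W$ satisfies (A.1) near the origin, then $P$ satisfies (A.1) wherever $P(x)>0$.

*Proof.* Let $d_i$ be the order of vanishing of $W(te_i)$ at zero. It is even by positive definiteness. Put
$$W_\lambda(x)=\lambda^{-1}W(\lambda^{1/d_1}x_1,\dots,\lambda^{1/d_N}x_N).$$
Applying (A.2) to points on the axes shows that $W_\lambda(x)$ stays bounded as $\lambda\to0$, for each $x$. Hence every monomial $x^\alpha$ of $W$ has weight $\sum_i\alpha_i/d_i\ge1$. So $W_\lambda$ converges coefficientwise to the part $P$ of weight one.

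The polynomial $P$ is nonnegative, has the scaling in (a), and satisfies (A.2) everywhere. Moreover, $P(te_i)$ is a positive multiple of $t^{d_i}$. Property (A.1) passes to the limit when its premise is strict. Shrinking the points $y^i$ by the scaling then gives (d).

Let $K=\{P\le1\}$. If $y\in K$, then $qy_ie_i\in K$ by (A.2), so $K$ is compact. Rescale the axes so that $\max_Kx_i=1$ for each $i$. This preserves (A.1) and (A.2). It completes (a) and gives $P(x)\ge\max_i(x_i)_+^{d_i}$.

Now $qe_i\in K$, and so $-qe_i\in K$ because $d_i$ is even. By the scaling, each coordinate projection of $K$ contains $[-q,1]$. Hence (A.2) gives $K\supset[-q^2,q]^N$, and therefore
$$P(x)\le e^r\max_i\big(\max\{x_i,-x_i/q\}\big)^{d_i}.$$
This proves (b).

For $x_i=1+s_i/d_i$, we have $\max\{x_i,-x_i/q\}\le e^{|s_i|/d_i}$, since $t-1\le e^{t-2}$ and $1/q\le e$. Together with Bernoulli's inequality, this gives
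$$1+\max_is_i\le Q(s)\le e^{r+|s|_\infty}.$$
Thus $|Q(s)-1|\le(r+|s|_\infty)e^{r+|s|_\infty}$. Lemma 1, applied to $e^{-r}(Q(tw)-1)$, proves (c). ∎

### B. Proof of Theorem 1 and Corollary 1

*Sufficiency.* Suppose $\nabla F\ge0$. Given a history, put $v_i=V_i(\phi(0))$ and $\ell=\|W(\phi)\|$. Monotonicity gives $\|V_i(\phi)\|\le c_i(\ell)$, and hence
$$\dot W(\phi)\le\gamma\,\nabla F(v)\cdot(qc(\ell)-v).\tag{A.3}$$
So (3) implies soundness.

*Necessity.* Take distinct delays $\tau_i>0$ and parameters $\bar\eta>0$, $k_i\ge0$, $m_i\ge0$. Consider
$$\dot x_i(t)=-\tfrac12(\gamma+m_i+\bar\eta k_i^2)x_i(t)+\bar\eta k_ix_i(t-\tau_i).\tag{A.4}$$
With $U_i=x_i^2$ and $y_i=\phi_i(-\tau_i)$, we have
$$\dot U_i=-(\gamma+m_i)x_i^2+\bar\eta y_i^2-\bar\eta(y_i-k_ix_i)^2.\tag{A.5}$$

Fix an integer $p\ge1$ and $\delta>0$. Set $\bar\eta=\eta N^{-1/p}$ and
$$V_i=G_i(U),\qquad G_i(u)=\Big(u_i^p+\delta\sum_ju_j^p\Big)^{1/p}.$$
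The $V_i$ are positive definite, proper and $C^1$. Each $G_i$ is nondecreasing and sublinear, so
$$\dot V_i\le-\gamma V_i+\bar\eta\,G_i(\|U_1\|,\dots,\|U_N\|)\le-\gamma V_i+\eta\|V_i\|.$$
Thus they are $(\gamma,\eta)$-certificates.

Let all coordinates of $v$ be positive, and put $x_i=\sqrt{v_i}$. Apply (2) to the constant history $x$ and let $m_j\to\infty$. This gives $\partial_j(F\circ G)(v)\ge0$. Letting $\delta\to0$ proves $\nabla F\ge0$, which extends to the boundary by continuity.

Next, let $u\ge0$ satisfy $F(u_ie_i)<F(v)$ for all $i$. For small $\delta$, we have $W(\sqrt{u_i}\,e_i)<W(x)$. Join $\phi(-\tau_i)=\sqrt{u_i}\,e_i$ and $\phi(0)=x$ by segments to and from the origin. Choose $m_i=0$ and $k_i=\sqrt{u_i/v_i}$. Then (2) and (A.5) give
$$\nabla(F\circ G)(v)\cdot(\bar\eta u-\gamma v)\le0.$$
Letting $\delta\to0$ and then $p\to\infty$ yields $\nabla F(v)\cdot(qu-v)\le0$.

Finally, let $v\ge0$ be arbitrary. If $\nabla F(v)=0$, then (3) holds. Otherwise $F(v+t\mathbf 1)>F(v)$ for $t>0$. Apply the last inequality at $v+t\mathbf 1$ with $u=c(F(v))$, and let $t\to0$. This proves (3).

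*Consequences.* The second inequality in (4) is monotonicity. For the first, put $\ell=\max_iF(v_ie_i)$. If $0\le t<1$ and $F(tqv)>\ell$, then $c(F(tqv))\ge v$, so (3) gives $\frac d{dt}F(tqv)\le0$. Hence $F(qv)\le\ell$.

If $F$ is sound for all $q$, then (4) gives $F(v)=\max_iF(v_ie_i)$. Choose $a>0$ with $\partial_1F(ae_1)>0$, and $b$ with $F(be_2)=F(ae_1)$. Then $t\mapsto F(te_1+be_2)$ has a corner at $a$, which is a contradiction.

*The corollary.* Here $F(qc(\ell))=\rho\ell$. By convexity and (A.3),
$$\dot W\le\gamma(\rho\ell-F(v)),$$
which proves both sufficiency claims. Soundness forces $\rho\le1$ by (4). If $\rho=1$, use (A.4) with $\bar\eta=\eta$ and $V_i=U_i$. Take the above history and parameters for $u=c(1)$ and $v=qu$. Then $W=\|W\|=1$ and $\dot W=0$, so $F$ is not valid. ∎

### C. Proof of Theorem 2: Lower Bound

Let $F$ be a sound rule of degree $d$. Use (A.4) with $\bar\eta=\eta$, $k_i=1$ and $m_i=0$. It shows that $F(x_1^2,\dots,x_N^2)$ satisfies (2) for system (5) with parameter
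$$\ln\tfrac{1+e^\varepsilon}2=\tfrac\varepsilon2(1+o(1)).$$
This polynomial has degree $2d$, so it suffices to treat item 2. By restricting to a coordinate plane, we may take $N=2$.

Consider a sequence $\varepsilon\to0$ along which $d\varepsilon\ln(1/\varepsilon)$ has a finite limit. Then $r=\varepsilon d\to0$, and eventually
$$\Lambda:=\tfrac2\pi\big(2+\ln(3/\varepsilon)\big)\ge\Lambda_d.$$
Put $\kappa=\lim r\Lambda$. We must show that $\kappa\ge\pi/2$.

*Step 1: rescaling at the corner.* Apply Lemmas 3 and 4, and define
$$h_\varepsilon(z)=\Lambda\big(Q(z/\Lambda,-z/\Lambda)-1\big).$$
By Lemma 4(b),(c) and Montel's theorem, a subsequence converges locally uniformly to an entire function $h$ with
$$|h(z)|\le3(\kappa+|z|)e^{|\operatorname{Im}z|},\qquad h(0)\le\kappa,\qquad h(t)\ge|t|\quad(t\in\mathbb R).$$

*Step 2: $|h'|\le1$ on $\mathbb R$.* Fix $t$, and put $s=(t/\Lambda,-t/\Lambda)$ and $x_i=1+s_i/d_i$. Then $\lambda:=P(x)\to1$. By Lemma 4(a),(d), we may use (A.1) with $\hat y=(0,\lambda^{1/d_2})$. Since $\partial_iP=d_i\partial_iQ$, this gives
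$$d_1x_1\,\partial_1Q(s)\ge d_2\big(q\lambda^{1/d_2}-x_2\big)\,\partial_2Q(s).$$
The coefficient on the right is $O(r+|\ln\lambda|+|s_2|)=o(1)$. Hence the negative part of $\partial_1Q$ is at most $o(1)|\partial_2Q|$. The same holds with the indices exchanged.

Differentiating the scaling in Lemma 4(a) gives $x_1\partial_1Q+x_2\partial_2Q=\lambda$. Therefore $|\partial_1Q|+|\partial_2Q|\le1+o(1)$, and so $|h'(t)|\le1$.

*Step 3: an $L^1$ bound.* Put $E=\operatorname{sgn}-h'$. By Steps 1 and 2,
$$\int_{-T}^T|E|=2T-h(T)-h(-T)+2h(0)\le2\kappa,$$
so $E$ is integrable. The rest is the classical argument for the sign function [14].

By the Paley–Wiener–Schwartz theorem, the Fourier transform of $h'$ is supported in $[-1,1]$. The transform of $E$ is continuous, so it equals $2/(\mathrm iy)$ for $|y|\ge1$. Thus $\int E(t)\sin(kt)\,dt=2/k$ for $k\ge1$.

Integrate $E$ against the Fejér means of
$$\operatorname{sgn}\sin t=\frac4\pi\sum_{k\text{ odd}}\frac{\sin kt}k,$$
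which are bounded by one. In the limit,
$$2\kappa\ge\int|E|\ge\frac8\pi\sum_{k\text{ odd}}k^{-2}=\pi.\qquad∎$$

### D. Proof of Theorem 2: Upper Bound

We smooth the maximum by a small random perturbation whose spectrum is almost bounded. Lemma 2 then turns the result into a form.

Fix $0<\vartheta<\vartheta'<1$, and let $d\to\infty$ through multiples of $(N-1)!$. Constants may depend on $N,\vartheta,\vartheta'$. Put
$$\Omega=\frac{\vartheta\ln d}{\pi(N-1)},\qquad\Omega'=\frac{\vartheta'\ln d}{\pi(N-1)},\qquad\Sigma=\{v\ge0:|v|_\infty=1\}.$$

*Step 1: a smoothed maximum.* Bohman's density $4\pi\cos^2(t/2)/(\pi^2-t^2)^2$ is the normalized square of the Fourier transform of $\cos(\pi y)1_{|y|\le1/2}$. It is even and has variance $\pi^2$, and its characteristic function vanishes outside $[-1,1]$.

Let $\Omega Y$ have this density. Let $X$ have the law of $Y$ reweighted by $e^{-Y^2}/\mathbb Ee^{-Y^2}$. Then $X$ is symmetric, $\mathbb Ee^{-Y^2}\to1$, and
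$$\mathbb E(e^X-1)_+\le(1+o(1))\big(\mathbb EY_++O(\mathbb EY^2)\big)\le(1+o(1))\frac\pi{2\Omega}.$$
Multiplication by a Gaussian convolves the Fourier transform with a Gaussian. Hence, for $0\le b\le1$,
$$\big|\mathbb Ee^{(b+\mathrm iy)X}\big|\le C\int_{-\Omega}^{\Omega}e^{-(y-t)^2/4}\,dt.\tag{A.6}$$

Let $X_1,\dots,X_{N-1}$ be independent copies of $X$, and let $X_N=0$. Define
$$\xi_i=\frac{e^{X_i}}{\mathbb Ee^{X_i}},\qquad F_0(v)=\mathbb E\max_i\xi_iv_i^d,\qquad R=F_0(\mathbf 1).$$
The function $F_0^{1/d}$ is nondecreasing and, by Minkowski's inequality, sublinear. Also $F_0(v)\ge|v|_\infty^d$. Since $\mathbb Ee^{X}\ge1$,
$$\ln R\le(N-1)\,\mathbb E(e^X-1)_+\le(1+o(1))\frac{\pi^2(N-1)^2}{2\vartheta\ln d}.\tag{A.7}$$

*Step 2: approximation by a form.* We claim that the uniform distance on $\Sigma$ from $F_0$ to the forms of degree $d$ decays faster than every power of $d$. By inclusion–exclusion, it suffices to prove this for
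$$F_S(v)=\mathbb E\min_{i\in S}\xi_iv_i^d,\qquad\varnothing\ne S\subset\{1,\dots,N\}.$$
Singletons give $v_i^d$. Otherwise put $j=\max S$, $S'=S\setminus\{j\}$, $M=|S'|$ and $b=1/(2M)$.

On $\mathbb R^{S'}$, the function
$$g(u)=\exp\Big(\min\{0,\min_iu_i\}-b\sum_iu_i\Big)$$
is at most $\exp(-b\sum_i|u_i|)$, so its Fourier transform $\hat g$ is bounded. Moreover,
$$\min_{i\in S}e^{s_i}=e^{s_j+b\sum_iu_i}g(u),\qquad u_i=s_i-s_j.$$
Substitute $e^{s_i}=\xi_iv_i^d$ and average first over $X_i$ for $i\in S'$. By (A.6), the resulting convolution has an integrable Fourier transform. Fourier inversion, followed by averaging over $X_j$, gives
$$F_S(v)=\frac1{(2\pi)^M}\int_{\mathbb R^{S'}}\hat g(y)\prod_{i\in S}\mathbb E\xi_i^{a_i}\ \prod_{i\in S}v_i^{da_i}\,dy,\tag{A.8}$$
where $a_i=b+\mathrm iy_i$ for $i\in S'$ and $a_j=1-\sum_{i\in S'}a_i$. The identity extends to zero coordinates by continuity.

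By (A.6), the coefficient of $\prod_iv_i^{da_i}$ in (A.8) has $L^1$ norm $O(\Omega^M)$. Its $L^1$ norm over $|y|_\infty>\Omega'$ is $O(\Omega^Me^{-(\Omega'-\Omega)^2/4})$, which decays faster than every power of $d$.

For $|y|_\infty\le\Omega'$, put $m=d/M$ and factor
$$\prod_{i\in S}v_i^{da_i}=\prod_{i\in S'}v_i^{m(1/2+\mathrm iMy_i)}\,v_j^{m(1/2-\mathrm iMy_i)}.$$
Each factor has modulus at most one on $\Sigma$. By Lemma 2 and homogeneity, it is within $\exp(-d^{1-\vartheta'}/(2N))$ of a form of degree $m$. So the product is within $O(\exp(-d^{1-\vartheta'}/(2N)))$ of a form of degree $d$. Distance to a subspace is a seminorm, and integrating in (A.8) proves the claim.

Taking real parts, we obtain for large $d$ a real form $F_1$ of degree $d$ with $|F_1-F_0|\le d^{-14}$ on $\Sigma$.

*Step 3: the gradient.* Put $\delta=d^{-9}$. The form $F_1$ is bounded on $[0,1+\delta]^N$, uniformly in $d$. By Markov's inequality, its second derivatives there are $O(d^4)$. Hence, for $v\in\Sigma$ and $w\in\{e_1,\dots,e_N,\mathbf 1\}$,
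$$\nabla F_1(v)\cdot w=\frac{F_0(v+\delta w)-F_0(v)}\delta+O(d^{-5}).$$
Monotonicity and sublinearity of $F_0^{1/d}$ now give
$$\partial_iF_1\ge-O(d^{-5}),\qquad\nabla F_1\cdot\mathbf 1\le dR^{1/d}F_0^{1-1/d}+O(d^{-5}).$$

Define
$$F(v)=F_1(v)+d^{-4}\Big(\sum_iv_i\Big)\Big(\sum_iv_i^{d-1}\Big).$$
On $\Sigma$, the added term is at least $d^{-4}$, and its partial derivatives lie between $d^{-4}$ and $O(d^{-3})$. For large $d$, it follows that
$$F\ge F_0,\qquad\nabla F\ge0,\qquad\nabla F\cdot\mathbf 1\le dKF^{1-1/d},\qquad K=R^{1/d}(1+O(d^{-4})).$$
By homogeneity these hold on all of $\mathbb R_+^N$. In particular, $F$ is a rule and $c_i(\ell)\le\ell^{1/d}$.

*Step 4: validity.* By (A.3), Euler's identity and $W\le\|W\|$,
$$\dot W\le-d\gamma W+d\eta K\|W\|.$$
So $F$ is valid if $\ln K<\varepsilon$. Let $d$ be the least multiple of $(N-1)!$ above
$$\frac{\pi^2(N-1)^2}{2\vartheta^2\,\varepsilon\ln(1/\varepsilon)}.$$
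Then (A.7) gives $\ln K\le(\vartheta+o(1))\varepsilon$. Letting $\vartheta\to1$ proves the bound for $d_{\rm rule}$.

For system (5), each $x_i^2$ is a $(2-e^{-\varepsilon},e^{-\varepsilon})$-certificate, with margin $2\varepsilon(1+o(1))$. Substituting these into the rule for that margin doubles its degree. This proves the same bound for $d_{\rm sys}$. ∎

### E. Proof of Theorem 3

We use the Ehlich–Zeller and Rivlin–Cheney inequality, as stated in [15]. Suppose a real polynomial $u$ takes values in an interval of length $H$ at $0,1,\dots,N$, and $|u'|\ge a>0$ somewhere on $[0,N]$. Then
$$(\deg u)^2\ge\frac{aN}{a+H}.\tag{A.9}$$

In the case of item 2, Lemmas 3 and 4 apply directly. In the case of item 1, (4) shows that $F(x_1^2,\dots,x_N^2)$ satisfies (A.2) with $\sqrt q$ in place of $q$, and it has degree $2d$. In both cases we obtain Lemma 4 with $r=\varepsilon d$, and with $\Lambda=\Lambda_{2d}$ in part (c).

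For $b\in\{0,1\}^N$, put $s_i(b)=-(1-b_i)\min\{2r,d_i\}$. By Lemma 4(b),
$$Q(s(0))\le e^{-r},\qquad1\le Q(s(b))\le e^r\quad(b\ne0).$$
Let $J=1-Q(s(0))$, so that $J\ge1-e^{-r}\ge re^{-r}$.

Let $Q_k$ be the Taylor polynomial of $Q$ of degree $k$ at zero. Apply Cauchy's estimate on $|z|=4r$ to Lemma 4(c), with $w=s(b)/(2r)$. This gives
$$|Q(s(b))-Q_k(s(b))|\le15r\,e^{5r+4r\Lambda}\,2^{-k}.$$
The right side is at most $J/4$ for some $k=O(1+r\Lambda)$.

The function $b\mapsto Q_k(s(b))$ is a polynomial of degree at most $k$. Its average over the vectors with $j$ ones is a polynomial $u(j)$ of degree at most $k$, since a product of $l$ distinct coordinates has average $\binom jl/\binom Nl$.

We have $u(1)-u(0)\ge J/2$. The values $u(0),\dots,u(N)$ lie in an interval of length
$$e^r-1+\tfrac32J\le\big(e^r+\tfrac32\big)J.$$
By (A.9), $N\le(2e^r+4)k^2$, which proves (7).

For the upper bound in (8), Corollary 1 gives $d_{\rm rule}\le(\ln N)/\varepsilon+1$. For system (5), take $W=\sum_ix_i^d$, where $d$ is the least even integer above $(\ln N)/\varepsilon$. Convexity gives $\dot W\le-W+Ne^{-\varepsilon d}\|W\|$, so $d_{\rm sys}\le(\ln N)/\varepsilon+2$.

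Finally, insert $\varepsilon d_*\le\ln N+2$ into the squared factor of (7) and take logarithms. This gives the lower bound in (8). ∎
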